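# Bayesian Inference on Count Models with Unbounded Loops: Polynomial Time in the Precision for One Variable, Uncomputable for Two

Claude

*Autonomous unpublished manuscript*

## Abstract

Generating functions give exact Bayesian inference for the probabilistic programming language SGCL, which has no loops. We determine what remains possible when `while` loops are added to its integer-valued fragment with rational parameters. For every fixed program with one unbounded variable and any number of finite-range variables, the posterior probability of the value $k$ can be computed to within $2^{-b}$ in time polynomial in $k+b$, whenever the posterior exists. The loops may be nested, need no invariants, and need not terminate. With two unbounded variables, there is a fixed program whose posterior is uncomputable, and almost-sure termination is $\Pi^0_2$-complete. This holds although the language can neither subtract nor compare two variables. In both results, a sample that is only used in a test does not count as a variable. The main tool is a smoothness theorem: the output probabilities of a one-variable program have small finite differences of all orders in the initial value.

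## 1 Introduction

Many statistical models describe a hidden population that reproduces, dies, receives immigrants, and is partially observed. Zaiser, Murawski, and Ong [1] introduced the language SGCL for such models. They showed that every SGCL program has a closed-form *generating function* (GF), from which posterior probabilities can be extracted to any precision.

Their method requires a fixed number of steps. A question about the eventual fate of a population requires an unbounded loop, and inference for such loops is left as an open problem in [1, Appendix B.3]. Neither answer is obvious. A short loop can have infinite expected running time and visit enormous values, so unrolling and truncation converge slowly. On the other hand, the usual undecidability proofs do not apply: SGCL has no decrement, and whether an outcome is *possible* turns out to be a finite-state question.

We resolve the problem for integer-valued programs in terms of the number of unbounded variables, the parameter that also governs the running time in [1].

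**Contributions** All results concern $\mathbb N$-valued programs with rational parameters.

(a) For each fixed program with *one* unbounded variable, posterior masses are computable to $b$ binary places in time *polynomial in $b$*, with no assumption on the loops (Theorem 3.1). This covers single-type branching processes with immigration, finite Markovian environments, and feedback from thresholds or noisy counts, including the critical cases.

(b) The output probabilities of these programs satisfy a *smoothness estimate* of every order (Theorem 3.2).

(c) A single algorithm approximates the output probabilities of all one-variable programs. Their *almost-sure termination* is decidable if no test samples a Poisson distribution, and in general under Schanuel's conjecture (Theorem 3.3).

(d) With *two* unbounded variables, posteriors cannot be approximated at all (Theorem 4.1).

**Related Work** GF inference for one-variable population models over a fixed horizon is developed in [2]. GF methods for loops verify a supplied invariant [3] or search for a rational one [4, 5]. They allow decrements and several variables and produce symbolic answers, but they succeed only if an invariant of the required form exists. Unrolling gives guaranteed bounds [6], whose width is the probability that the program is still running.

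For infinite Markov chains, *decisiveness* [7, 8] and *divergence* [9] are sufficient conditions for approximating reachability probabilities. Galton–Watson processes are decisive for upward-closed targets [10]. Our proof of Theorem 3.3(a) combines these two ideas, which do not by themselves give a running time polynomial in $b$.

The closest algorithmic results concern probabilistic one-counter automata [11] and extinction in multi-type branching processes [12]. They are polynomial in $b$ and also in the size of the model. Both solve a finite system of polynomial equations, which comes from translation invariance or from the independence of individuals. Our programs have neither property.

Almost-sure termination is $\Pi^0_2$-complete for languages with full arithmetic [13]. Our lower bound borrows races between rare events from Freivalds [14], and simulation with summable errors from stochastic reaction networks [15]. Our upper bound adapts Lamperti's Lyapunov functions [16], perturbed test functions [17], Bernstein's technique for derivative estimates (see [18]), Bernoulli part extraction [19], and logarithmic reduction [20].

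**Limitations** The polynomial bound is for a fixed program. We do not bound its constant factor in terms of program size, its exponent is large, and we have not implemented the algorithm. We compute numbers to arbitrary precision and do not give closed forms. Continuous variables, recursion, and posterior moments are not covered.

## 2 Bayesian Probabilistic Programming with Loops

**Example 2.1.** A population doubles on average in a good year and halves in a bad one. It died out in a bad year, and we want to infer its initial size, capped at 100.

```
X ~ Poisson(20);  I := min(X, 100);
while X ≠ 0 {
  Good ~ Bernoulli(1/2);
  if Good = 1 { X ~ Poisson(2·X) } else { X ~ Binomial(X, 1/2) }
}
observe Good = 0;  X := I
```

Only $X$ is unbounded. The loop survives $t$ iterations with probability of order $t^{-1/2}$ [21], so unrolling needs about $4^b$ iterations to certify $b$ bits.

**Programming constructs** A *primitive* is a Bernoulli, categorical, binomial, discrete uniform, geometric, negative binomial, or Poisson distribution with rational parameters. A *sample* $V$ is a fresh draw from a primitive, or a sum $\xi_1+\dots+\xi_{X_j}$ of independent copies of an *offspring variable* $\xi$. Here $\xi$ is a finite sum of independent primitives that is either constant or has two consecutive integers in its support. This includes SGCL's compound distributions $\mathsf{Binomial}(X_j,p)$, $\mathsf{NegBinomial}(X_j,p)$, and $\mathsf{Poisson}(\lambda X_j)$.

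**Syntax** Programs over $X_1,\dots,X_n$, initially zero, are given by

$$
\begin{aligned}
P ::={}& \mathsf{skip}\mid P;P\mid X_j:=a_1X_1+\dots+a_nX_n+c\mid X_j\sim V\mid X_j\mathbin{{+}{\sim}}V\\
&\mid \mathsf{if}\ \phi\ \{P\}\ \mathsf{else}\ \{P\}\mid \mathsf{observe}\ \phi\mid\mathsf{while}\ \phi\ \{P\},
\end{aligned}
$$

where $a_i,c\in\mathbb N$ and $\mathbin{{+}{\sim}}$ adds a sample to a variable. A test $\phi$ is a Boolean combination of events $X_j\in A$, with $A$ finite, and $m\sim V$, meaning that a fresh sample equals $m$. As in the variable counts of [1], temporary samples are not counted.

We also allow any number of finite-range variables, which are part of the control state. They may be assigned a capped value of a variable or sample, and we regard such an assignment as a test. An *$n$-variable program* has $n$ unbounded variables.

**Semantics** Let $[\![P]\!](k)$ be the probability that $P$ reaches its end with $X_1=k$ and no observation violated. The *evidence* is $\sum_k[\![P]\!](k)=[\![P;X_1:=0]\!](0)$. If it is positive, the *posterior* is $[\![P]\!]$ divided by the evidence. A run *terminates* if it reaches the end or violates an observation.

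**Proposition 2.2.** *For any number of variables, it is decidable whether $[\![P]\!](k)>0$. In particular, it is decidable whether the posterior exists.*

## 3 Inference with One Variable

**Theorem 3.1.** *There is an absolute constant $a$ with the following property. For every one-variable program $P$, there are a constant $C_P$ and a deterministic algorithm that, given $k\ge0$ and $b\ge1$, computes $[\![P]\!](k)$ to within $2^{-b}$ in at most $C_P(k+b)^a$ bit operations. If the evidence is positive, the same holds for the posterior.*

Let $G$ be the GF of $[\![P]\!]$. Appending $X\sim\mathsf{Binomial}(X,1-w)$ to $P$ gives the masses $(1-w)^kG^{(k)}(w)/k!$. The theorem therefore also computes the Taylor coefficients of $G$ at any fixed rational $w\in[0,1)$.

The proof has three parts.

**Large values** In some parts of a program, $\log X$ behaves like a random walk. In others, the growth factors cancel, and $X$ needs about $X$ steps to change by a constant factor. These time scales can interact. For instance, a loop that alternates the tests $1\sim\mathsf{Poisson}(X)$ and $0\sim\mathsf{Poisson}(X)$ until one succeeds exits through the second with probability about $1/X$. Appendix B describes both scales by one scale-invariant operator, and uses it to bound how far and how long the program wanders.

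**Smoothness** Let $h_q(x)$ be the probability of reaching the end with output $k$, and no observation violated, from program point $q$ with $X=x$. Write $\Delta g(x)=g(x+1)-g(x)$.

**Theorem 3.2.** *For every one-variable program there is $K_0$ such that, for all $k$, all $K\ge k+K_0$, and all $q$,*

$$|\Delta^ih_q(x)|\le2\left(\frac{2K^7}{x}\right)^i\qquad(0\le i\le K,\ x\ge K^{10}).$$

Thus a polynomial of degree below $K$ approximates $h_q$ to within $K^{-\Omega(K)}$ on any interval $[x,(1+K^{-10})x]$ with $x\ge K^{10}$. The proof, in Appendix C, finds a set of smooth functions that is preserved by every step of the program.

**Algorithm** We look for these polynomials by least squares. In critical cases such as Example 2.1, the relevant range of $\log X$ is exponential in $b$, so there are exponentially many unknown polynomials. By scale invariance, almost all of them satisfy identical constraints, and repeated doubling eliminates them (Appendix D).

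This algorithm has finitely many facts about $P$ built in. If we drop the time bound, the program can be part of the input.

**Theorem 3.3.**

*(a) There is an algorithm that, given a one-variable program $P$ and $k,b$, computes $[\![P]\!](k)$ to within $2^{-b}$.*

*(b) Almost-sure termination is decidable for one-variable programs whose tests involve no Poisson distribution. Assuming Schanuel's conjecture, it is decidable for all one-variable programs.*

## 4 Inference with Two Variables

**Theorem 4.1.** *The following hold for two-variable programs.*

*(a) For every $\epsilon\in(0,1/2)$, it is undecidable whether the posterior probability of output 1 is at least $1-\epsilon$ or at most $\epsilon$, given that one of these holds.*

*(b) There is a fixed program for which this probability is not a computable real number.*

*(c) Almost-sure termination is $\Pi^0_2$-complete.*

The reason is that a loop can compare two variables by waiting for one of two very unlikely events:

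```
less(Y, X):  repeat { if 0 ~ Binomial(Y, 15/16) return true;
                      if 0 ~ Binomial(X, 7/8)   return false }
```

Both answers are always possible, in line with Proposition 2.2. But if $X$ and $Y$ are powers of two, the answer is wrong with probability at most $2^{-X}$. Appendix E builds a universal computation on this.

## 5 Conclusion

For integer-valued SGCL with loops, inference for a fixed program takes time polynomial in the precision with one unbounded variable, and can be uncomputable with two. The positive result needs neither closed forms nor termination.

**Future work** It remains to determine the dependence on program size, to treat moments and a real-valued variable, and to find multi-type classes for which Theorem 3.2 has an analogue.

## A Details on the Language

Throughout, $C$ and $c$ are positive constants that depend only on the program and may change between occurrences. The same applies to constants in $O(\cdot)$.

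### A.1 Proof of Proposition 2.2

For a suitable $d$, a program is a finite graph of update nodes and test nodes, where a test branches on $\min(V,d+1)$ for a variable or sample $V$. Cap every value at $d+1$. We claim that the capped successors of positive probability depend only on the capped state.

Capping is compatible with addition and with multiplication by natural numbers, so it suffices to consider $\xi_1+\dots+\xi_x$ with $x>d$. If $\xi$ cannot vanish, this sum exceeds $d$. If $\xi$ can vanish, the attainable values up to $d$ do not depend on $x$, because they use at most $d$ nonzero terms. A value above $d$ is attainable exactly when $\xi\not\equiv0$.

Reachability therefore reduces to a finite graph. Taking $d\ge k$ proves the proposition. ∎

### A.2 A normal form for one variable

We make the following changes to the program.

- An update that discards the old value of $X$ is replaced by `while X ≠ 0 { X ~ Binomial(X,1/2) }` followed by an addition.
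- Affine updates are split into a multiplication and an addition, and identity updates are removed.
- The update $X:=X+1$ is inserted before the final node $\mathsf{end}$. From now on, $k$ denotes the shifted output.
- Violated observations lead to a node $\mathsf{sink}$. Both $\mathsf{end}$ and $\mathsf{sink}$ repeat $X\sim\mathsf{Binomial}(X,1/2)$ forever.

Every update $x\mapsto U(x)$ now has one of three types, each with a *multiplier* $m>0$:

- **(I)** $U(x)=x+\zeta$, where $\zeta\not\equiv0$ does not depend on $x$, and $m=1$.
- **(M)** $U(x)=mx$ for an integer $m\ge2$.
- **(B)** $U(x)=\xi_1+\dots+\xi_x$, where $\xi$ has two consecutive support points, and $m=\mathbb E\xi$.

The variables $\zeta$ and $\xi$ have rational moments and exponential tails.

Let $Q$ be the set of nodes. One *step* from $(q,x)\in Q\times\mathbb N$ runs tests until an update is reached and then performs that update. If no update is ever reached, the step goes to $\mathsf{sink}$ with the update $\mathsf{Binomial}(X,1/2)$. A step thus picks an *edge* $e$ out of $q$ with some probability $r_e(x)$ and moves to $(q_e,U_e(x))$.

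Let $\mathcal T$ be the transition operator of this chain and $\mathcal A=\mathcal T-I$. We set $h_{\mathsf{end}}(x)=[x=k]$, and $\mathcal Ah=0$ at all other nodes. A state is *dead* if it cannot reach $\mathsf{end}$, and *live* if it is neither dead nor at $\mathsf{end}$. By Appendix A.1, these properties are decidable and depend only on $q$ and $\min(x,d+1)$. Likewise, whether $r_e(x)>0$ depends only on $\min(x,d+1)$.

Let $\mathbb F$ be the field generated by the numbers $\exp(-\lambda)$ for the Poisson rates $\lambda$ occurring in tests. Since $\exp(1)$ is transcendental, equality and order in $\mathbb F$ are decidable.

**Lemma A.1.** *There is a rational function $r_e^\circ\in\mathbb F(x)$, bounded at infinity, with $r_e(x)=r_e^\circ(x)+O(\exp(-cx))$. For all large $x$ and all $j\ge1$,*

$$|\Delta^jr_e(x)|\le C\,j!\,2^jx^{-j-1}.$$

*Proof.* Let $f$ be the GF of an offspring variable. For $i\le d<x$, the coefficient of $w^i$ in $f(w)^x$ is zero or $f(0)^x$ times a polynomial in $x$. So for $x>d$, every test probability is a finite sum of terms $p(x)\beta^x$ with $p\in\mathbb F[x]$ and $0<\beta\in\mathbb F$.

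The test nodes from which an update can be reached form a transient set that is the same for all $x>d$. By Cramer's rule, $r_e$ is a quotient of two such sums. Divide both by the largest exponential in the denominator. The numerator contains no larger one, because $0\le r_e\le1$.

Hence $r_e$ is analytic for large $|x|$ in the sector $|\arg x|\le\pi/4$, and equals $r_e^\circ+O(\exp(-c|x|))$ there. In particular it is a constant plus $O(1/|x|)$. Cauchy's estimate on a disc of radius $x/2$ bounds $r_e^{(j)}(x)$, and $\Delta^jr_e(x)$ is an average of $r_e^{(j)}$ over $[x,x+j]$. ∎

## B Details on Large Values

### B.1 The limit operator

Let $p_e=\lim_{x\to\infty}r_e(x)$, and call $e$ *leading* if $p_e>0$. The $p_e$ define a Markov chain on $Q$. A closed irreducible class $\mathcal C$ of this chain is *balanced* if the multipliers have product 1 around every cycle of leading edges in $\mathcal C$. Write $\pi$ for its stationary distribution. Nodes outside balanced classes are *fast*.

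On each balanced class, choose rationals $\kappa_q>0$ with $\kappa_{q_e}=m_e\kappa_q$ along leading edges. Put $\kappa_q=1$ at fast nodes. We describe a state $(q,x)$ by $q$ and $z=x/\kappa_q$, and call such $z$ *lattice points*. Define

$$\tau(q,z)=\begin{cases}1/\max(z,1)&q\text{ in a balanced class},\\1&q\text{ fast.}\end{cases}$$

For an edge $e$ out of $q$, let $Z'=U_e(x)/\kappa_{q_e}$ and $\ell_e=m_e\kappa_q/\kappa_{q_e}$. Then $\ell_e=1$ on leading edges of balanced classes. The first four moments of $Z'-\ell_ez$ are $\mu_e$, $v_ez+O(1)$, $O(z)$, and $O(z^2)$, with rationals $\mu_e,v_e\ge0$. Type (I) has $\mu_e>0$ and type (B) has $v_e>0$. For $z\ge1$, Bernstein's inequality gives

$$\mathbb P(|Z'-\ell_ez|\ge y)\le C\exp(-c\min(y^2/z,y)).\tag{1}$$

Write $r_e=p_e+c_e/z+O(z^{-2})$. The $c_e$ sum to zero at each node, and $c_e\ge0$ if $p_e=0$. For a family $g=(g_q)$ of smooth functions of $z$, define

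$$
\begin{aligned}
L_0g(q,z)&=\sum_ep_e\,g_{q_e}(\ell_ez)-g_q(z),\\
L_1g(q,z)&=\sum_e\Big(c_e\,g_{q_e}(\ell_ez)+p_e\mu_ez\,g_{q_e}'(\ell_ez)+\tfrac12p_ev_ez^2g_{q_e}''(\ell_ez)\Big).
\end{aligned}
$$

Let $\bar Q$ be $Q$ with each balanced class collapsed to a point. A family $G$ indexed by $\bar Q$ is also a family indexed by $Q$. Set $\mathcal LG=L_0G$ at fast nodes and $\mathcal LG(\mathcal C,z)=\sum_{q\in\mathcal C}\pi_qL_1G(q,z)$. For every $s\in\bar Q$, this has the form

$$\mathcal LG(s,z)=\mu_szG_s'+\tfrac12v_sz^2G_s''+\sum_ea_e\big(G_{s_e}(\ell_ez)-G_s(z)\big),\tag{2}$$

where $s_e$ is the image of $q_e$ and all coefficients are nonnegative elements of $\mathbb F$. At a fast node, $\mu_s=v_s=0$ and $a_e=p_e$. At a balanced class, the sum runs over non-leading edges, with $a_e=\pi_qc_e$. There $\mu_s+v_s>0$, because a cycle with product 1 cannot consist of type (M) edges alone.

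Call $g$ *$B$-regular* if $|g_q^{(i)}(z)|\le B\log(2+z)(1+z)^{-i}$ for all $z\ge0$ and $0\le i\le6$. Let $\varepsilon(z)=\log(2+z)/(1+z)$.

**Lemma B.1.** *If $g$ is $B$-regular, then at large lattice points*

$$\mathcal Ag=L_0g+z^{-1}L_1g+O(B\varepsilon/z).\tag{3}$$

*If $G$ is $B$-regular and indexed by $\bar Q$, there is $\hat G=G+O(B\varepsilon)$ such that, at large lattice points,*

$$\mathcal A\hat G=\tau\cdot\big(\mathcal LG+O(B\varepsilon)\big).\tag{4}$$

*Proof.* By (1), values of $Z'$ that are not within a factor 2 of $\ell_ez$ contribute an exponentially small amount. Third-order Taylor expansion at $\ell_ez$ and the four moment estimates give (3).

On a balanced class, $q\mapsto\mathcal LG(\mathcal C,z)-L_1G(q,z)$ has $\pi$-mean zero. Hence the finite linear system

$$\sum_ep_e\chi_{q_e}(z)-\chi_q(z)=\mathcal LG(\mathcal C,z)-L_1G(q,z)\qquad(q\in\mathcal C)$$

has a solution in which each $\chi_q$ is a fixed linear combination of the functions $L_1G(q',\cdot)$. Put $\chi=0$ at fast nodes and $\hat G=G+\chi/(1+z)$.

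Up to order four, $\chi/(1+z)$ satisfies the regularity bounds with an extra factor $O(1/(1+z))$. The same Taylor estimate gives $\mathcal A(\chi/(1+z))=L_0(\chi/(1+z))+O(B\varepsilon/z)$. At fast nodes this is $O(B\varepsilon)$, which proves (4) there. On a balanced class, $L_0G=0$ and leading edges have $\ell_e=1$. So $\mathcal A\hat G=(L_1G+L_0\chi)/z+O(B\varepsilon/z)$, which is (4). ∎

### B.2 Escape and return

The rates $a_e$ define a continuous-time Markov chain on $\bar Q$. By (2), $\mathcal L\log z$ depends only on $s$. The *drift* $\gamma$ of a closed irreducible class $\mathcal K\subseteq\bar Q$ is the stationary mean of this function. Let $E\subseteq Q$ consist of the nodes in classes of positive drift. Note that $\mathsf{end}\notin E$.

Start the program in its initial state. For a large number $N$ and a constant $\theta$, let $T_N$ be the first time that one of the following happens:

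- the state is not live;
- $q\in E$ and $z\ge N$ (*escape*);
- $q\notin E$ and $\log z\ge N^\theta$ (*overflow*).

**Lemma B.2.** *For a suitable rational $\theta\in(0,1/10]$:*

*(a) From a state with $q\in E$ and $z\ge1$, the probability of ever leaving $E$ is $O(z^{-\theta})$. In particular $h=O(z^{-\theta})$ on $E$.*

*(b) $T_N$ is almost surely finite, $\mathbb E\sum_{t<T_N}\tau(q_t,z_t)=O(N^{4\theta/3})$, and overflow has probability $O(N^{-2\theta/3})$.*

*Proof.* By solving finite linear systems, choose $\varphi:\bar Q\to\mathbb R$ such that $W=\log z+\varphi(s)$ satisfies $\mathcal LW=\gamma$ on each closed class and $\mathcal LW=-1$ at transient points. Put

$$J_e=\log\ell_e+\varphi(s_e)-\varphi(s),\qquad\Gamma(s)=v_s+\sum_ea_eJ_e^2.$$

On a class $\mathcal K$ of drift zero, $\Gamma$ is not identically zero. Suppose it were. A balanced point $s\in\mathcal K$ would have $\mathcal LW=\mu_s>0$, which is impossible. So all points of $\mathcal K$ are fast, and $J_e=0$ on all its leading edges. But then $\mathcal K$ is itself a balanced class, a contradiction.

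On such a class, let $\bar\Gamma>0$ be the stationary mean of $\Gamma$, and choose $\psi(s)$ with $\mathcal L\psi=(\Gamma-\bar\Gamma)/9$. Put $\psi=0$ elsewhere. For large $z$, with $u=\log z$, define

$$G=\exp(-\theta W)\ \text{ on }E,\qquad G=W^{2/3}+\psi u^{-4/3}\ \text{ off }E.$$

Extend $G$ smoothly to small $z$. It is $C$-regular.

On $E$ we have $\mathcal LG=(-\theta\gamma+O(\theta^2))G\le-cz^{-\theta}$ for small $\theta$. Off $E$, Taylor expansion of (2) gives

$$\mathcal L\big(W^{2/3}+\psi u^{-4/3}\big)=\tfrac23W^{-1/3}\mathcal LW+\big(\mathcal L\psi-\tfrac19\Gamma\big)u^{-4/3}+O(u^{-7/3}).$$

Either $\mathcal LW<0$, or $\mathcal LW=0$ and the second coefficient is $-\bar\Gamma/9$. In both cases the expression is at most $-cu^{-4/3}$ for large $z$. Using the smaller values of $G$ on $E$ only decreases it.

The error $\varepsilon(z)$ in (4) is negligible against both bounds. So for $z$ beyond some $z^\circ$,

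$$\mathcal A\hat G\le-c\tau z^{-\theta}\ \text{ on }E,\qquad\mathcal A\hat G\le-c\tau(\log z)^{-4/3}\ \text{ off }E.$$

We may assume that $\hat G>0$ everywhere, since changing it at finitely many states changes $\mathcal A\hat G$ by $O(\exp(-cz))$.

For (a), stop when the chain leaves $E$ or $z<z^\circ$. Until then $\hat G$ is a positive supermartingale. It starts at $O(z^{-\theta})$ and is at least $c$ on stopping.

For (b), let $n(\cdot)$ be the expected number of visits to the finite set of live states with $z<z^\circ$. Live states are transient, so $n$ is bounded, and $-\mathcal An$ is the indicator of that set. For large $C$, the function $\Phi=\hat G+Cn\ge0$ satisfies $\mathcal A\Phi\le-c\tau N^{-4\theta/3}$ before $T_N$. On overflow, $\Phi\ge cN^{2\theta/3}$. Optional stopping gives both bounds. Since $\tau$ is bounded below before $T_N$, that time is almost surely finite. ∎

### B.3 Proof of Theorem 3.3

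(a) The coefficients in (2) can be computed exactly, and the constants in Lemmas A.1 and B.1 are effective. Each drift is a computable real, so the classes of positive drift can be enumerated. Once such a class $\mathcal K$ is found, repeat the proof of Lemma B.2(a) with $G=\exp(-\theta W)$ on $\mathcal K$ and $G=1$ elsewhere. This gives explicit $C,\theta$ with $h\le Cz^{-\theta}$ on $\mathcal K$.

For each $N$, enumerate finite runs, stopping them at states that are not live or that lie in a class found so far with $z\ge N$. At these states $h$ is known exactly or to within $CN^{-\theta}$. Allowing any value in $[0,1]$ for the remaining probability mass gives an interval containing $[\![P]\!](k)$. Interleave these computations for all $N$ with the search for classes. By Lemma B.2(b), arbitrarily short intervals appear.

(b) Redirect violated observations to the final update before $\mathsf{end}$. We claim that the program terminates almost surely if and only if it can reach neither a dead state nor a state with $q\in E$ and $x>d$.

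Sufficiency follows from Lemma B.2(b) as $N\to\infty$. A reachable dead state clearly prevents almost-sure termination. Now suppose that a class of positive drift is reached with $x>d$. Its nodes are strongly connected by the edges with $p_e>0$ or $c_e>0$. These edges are available for every $x>d$, and each has an outcome that does not decrease $x$.

Some such edge can increase $x$. Otherwise they would all have $m_e<1$, all nodes of the class would be fast, and the drift would be negative. So arbitrarily large values are reachable within $E$, and Lemma B.2(a) gives a positive probability of nontermination. This proves the claim.

By Appendix A.1, it remains to compute $E$. Each drift can be written as $\alpha_0+\sum_p\alpha_p\log p$, with finitely many primes $p$ and coefficients in $\mathbb F$. If $\mathbb F=\mathbb Q$, the transcendence of $\exp(1)$ and unique factorization show that it vanishes only when all coefficients do. In general, Schanuel's conjecture implies that $\exp(1)$ and the $\log p$ are algebraically independent, with the same conclusion. The sign of a nonzero drift is found numerically. ∎

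## C Details on Smoothness

Let $K$ be large, and put

$$R=K^7,\qquad S=K^{10},\qquad\rho(x)=\frac{x^2}{R(x+S)},\qquad\mathcal Eg(x)=\sum_{i=0}^K\big(\rho(x)^i\Delta^ig(x)\big)^2.$$

Let $\mathcal B$ be the set of $g:\mathbb N\to[0,1]$ with $\mathcal Eg\le2$ everywhere. For $x\le R/4$ this condition is automatic, because $\rho(x)\le1/4$ and $|\Delta^ig|\le2^i$. For an update $U$, write $Ug(x)=\mathbb E\,g(U(x))$.

### C.1 Proof of Theorem 3.2

We show that $\mathcal T$ maps families of functions in $\mathcal B$ to families of functions in $\mathcal B$. Fix $x>R/4$ and let $g_e=U_eg_{q_e}$. By Lemma C.1 below, the vector $(\rho^i\Delta^ig_e(x))_{i\le K}$ has Euclidean norm at most $\sqrt2-c/x$. The Leibniz rule reads

$$\Delta^i(r_eg_e)(x)=\sum_{j=0}^i\binom ij\Delta^jr_e(x+i-j)\,\Delta^{i-j}g_e(x).$$

Together with Lemma A.1 and $\rho(x)\le x/R$, it gives

$$\rho^i\Delta^i(r_eg_e)(x)=r_e(x)\,\rho^i\Delta^ig_e(x)+O\Big(\frac K{x^2}+\frac1x\sum_{j\ge1}\Big(\frac{2K}R\Big)^j\Big).$$

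So the vector for $\mathcal Tg=\sum_er_eg_e$ is a convex combination of the vectors for the $g_e$, plus an error of norm $O(K^{3/2}/(Rx))$. For large $K$, its norm is at most $\sqrt2$.

The functions $0$ and $[x=k]$ lie in $\mathcal B$, since $k\le K$. Start with $[x=k]$ at $\mathsf{end}$ and $0$ elsewhere, and repeatedly apply $\mathcal T$ at the nodes other than $\mathsf{end}$. The iterates converge pointwise to $h$, so $h_q\in\mathcal B$. Finally, $\rho(x)\ge x/(2R)$ for $x\ge S$. ∎

### C.2 A single update

**Lemma C.1.** *If $g\in\mathcal B$ and $U$ has type (I), (M), or (B), then $\mathcal E(Ug)(x)\le2-c/x$ for all $x>R/4$, where $c$ does not depend on $K$.*

*Proof.* Write $f_i=\rho^i\Delta^ig$ and $F_i=\rho(x)^i\Delta^i(Ug)(x)$. Since $f_0^2\le1$ and $\sum f_i^2\le2$,

$$\sum_it^if_i(y)^2\le1+t\qquad(0\le t\le1).\tag{5}$$

For $i<K$ and $y\ge1$,

$$\Delta f_i(y)=\frac{f_{i+1}(y)}{\rho(y)}+\Big(1-\frac{\rho(y)^i}{\rho(y+1)^i}\Big)f_i(y+1).\tag{6}$$

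The factor in parentheses lies between $0$ and $2K/y\le1/\rho(y)$. As $\rho$ is increasing, it follows that

$$|f_i(y')^2-f_i(y)^2|\le8(y'-y)/\rho(y)\qquad(y'\ge y,\ i<K).\tag{7}$$

**Type (I).** Here $\Delta^iUg(x)=\mathbb E\,\Delta^ig(x+\zeta)$ and $\rho(x)/\rho(x+\zeta)\le x/(x+\zeta)$. Jensen's inequality and (5) give

$$\sum F_i^2\le1+\mathbb E\Big(\frac x{x+\zeta}\Big)^2\le2-\frac{\mathbb P(\zeta\ge1)}{x+1}.$$

For the other two types, let $\hat\xi$ have the law $\mathbb P(\hat\xi=j)=\mathbb P(\xi>j)/m$, where $\xi\equiv m$ for type (M). Telescoping gives $\mathbb E[g(y+\xi)-g(y)]=m\,\mathbb E\,\Delta g(y+\hat\xi)$. Iterating with independent copies,

$$F_i=(m\rho(x))^i\,\mathbb E\,\Delta^ig(Y_i),\qquad Y_i=U(x)+\hat\xi_1+\dots+\hat\xi_i.\tag{8}$$

When $Y_i>0$, the quantity being averaged is $\lambda(Y_i)^if_i(Y_i)$, where

$$\lambda(y)=\frac{m\rho(x)}{\rho(y)}=\frac{mx}y\cdot\frac{1+S/y}{1+S/x}.$$

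**Type (M).** We have $Y_i\ge mx$, so $\lambda(Y_i)^2\le t:=(1-S/(2x+2S))^2$.

If $x\le S/10$, then $t<0.3$ and $\sum F_i^2\le1+2t/(1-t)<13/7$.

If $x>S/10$, then $1-t\ge S/(22x)$ and $\rho(mx)\ge mx/(11R)$. Use (7) to replace each $Y_i$ by $Y_K\le Y_i+mK$, and apply (5). This gives

$$\sum F_i^2\le2-\frac S{22x}+\frac{88K^2R}x\le2-\frac1x.$$

**Type (B), $x\le K^{12}$.** By (8) and Lemma C.2(a) below, for $i\ge1$,

$$|F_i|\le\big(C\sqrt{Kx}/R\big)^i+(Cx)^K\exp(-cx)\le(C/\sqrt K)^i+1/K.$$

Hence $\sum F_i^2\le3/2$.

**Type (B), $x>K^{12}$.** Except with probability $\exp(-cx^{1/3})$, all the $Y_i$ lie within $x^{2/3}$ of $mx$. The exceptional event contributes at most $(Cx)^K\exp(-cx^{1/3})=O(x^{-2})$ to each expectation below.

Put $D_i=Y_i/(mx)-1$ and $\sigma_i^2=\operatorname{Var}f_i(Y_i)$. Outside the exceptional event,

$$\lambda(Y_i)^i=1-iD_i+O(K^2D_i^2+KS/x).$$

Also $\mathbb ED_i=O(K/x)$ and $\mathbb ED_i^2=O(1/x)$. Bounding the covariance of $D_i$ and $f_i(Y_i)$ by Cauchy–Schwarz yields

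$$F_i=\mathbb Ef_i(Y_i)+O\big(K\sigma_i/\sqrt x+KS/x\big).\tag{9}$$

Squaring, and using $CK\sigma_i/\sqrt x\le\sigma_i^2/2+O(K^2/x)$, we get

$$F_i^2\le\mathbb Ef_i(Y_i)^2-\tfrac12\sigma_i^2+O(KS/x).$$

By (7), replacing $Y_i$ by $Y_K$ in the first term costs $O(KR/x)$. Summing over $i$,

$$\sum F_i^2\le2+\frac{CK^{12}}x-\frac12\sum\sigma_i^2.\tag{10}$$

We now bound the variances from below. For $i<K$, evaluate (6) at $Y_i$, take expectations, and multiply by $m\rho(x)\le mx/R$. Since $\lambda(Y_i)=1+O(1/K)$ outside the exceptional event,

$$m\rho(x)\,\mathbb E\,\Delta f_i(Y_i)=\mathbb Ef_{i+1}(Y_i)+O(1/K).$$

Lemma C.2(a) for first differences gives $\mathbb Ef_{i+1}(Y_i)=\mathbb Ef_{i+1}(Y_{i+1})+O(x^{-1/2})$. By (9), this is $F_{i+1}+O(1/K)$. Lemma C.2(b) bounds the left-hand side, so

$$|F_{i+1}|\le\frac{C\sqrt x}R\sigma_i+\frac CK,\qquad\text{and hence}\qquad\sum_{i\ge1}F_i^2\le\frac{Cx}{R^2}\sum\sigma_i^2+\frac CK.$$

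If $\sum_{i\ge1}F_i^2\le1/2$, then $\sum F_i^2\le3/2$. Otherwise $\sum\sigma_i^2\ge cK^{14}/x$, and (10) gives $\sum F_i^2\le2-1/x$. ∎

**Lemma C.2.** *Let $Y=U(x)+Y'$, where $U$ has type (B) and $Y'$ is independent and $\mathbb N$-valued. Let $|f|\le2$, $x\ge K^2$, and $1\le i\le K$. Then*

*(a) $|\mathbb E\,\Delta^if(Y)|\le(C\sqrt{i/x})^i+2^{i+1}\exp(-cx)$;*

*(b) $|\mathbb E\,\Delta f(Y)|\le C\sqrt{\operatorname{Var}f(Y)/x}+C\exp(-cx)$.*

*Proof.* Suppose $\xi$ takes each of two consecutive values with probability at least $\alpha>0$. Then, with probability $2\alpha$, it is a fair choice between them. So $Y=V+V'$, where $V\sim\mathsf{Binomial}(n,1/2)$ conditionally on $(n,V')$, and $n\sim\mathsf{Binomial}(x,2\alpha)$. Except with probability $\exp(-cx)$, we have $n\ge\alpha x$. Condition on such $n$ and on $V'$.

(a) Split $V$ into $i$ independent binomials with at least $\lfloor n/i\rfloor$ trials each. By unimodality, the first difference of each mass function has $\ell^1$-norm at most $2/\sqrt{\lfloor n/i\rfloor}$. Summation by parts moves one difference onto each of them.

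(b) Subtract the unconditional mean from $f$. The conditional expectation of $\Delta f(Y)$ is

$$\mathbb E\Big[f(V+V')\,\frac{2V-n-1}{n-V+1}\Big]+2^{-n}f(n+1+V').$$

The fraction has second moment $O(1/n)$, as one sees by splitting at $V=3n/4$. Apply Cauchy–Schwarz and average over $(n,V')$. ∎

## D Details on the Algorithm

We prove Theorem 3.1. Take $K=k+b+K_1$ for a large constant $K_1$, and put

$$N=K^K,\qquad\delta=1/N,\qquad\eta=K^{-10},\qquad z_*=K^{22}.$$

In this appendix, $B$ denotes a quantity $C^K$, where $C$ may change between occurrences. Any fixed positive power of $\delta$ is eventually much smaller than $1/B$. Fix an integer $\Lambda\ge4\max_e\max(\ell_e,1/\ell_e)$.

### D.1 Unknowns and constraints

Let $z_j=\Lambda^{-2}z_*(1+\eta)^j$ for $0\le j\le J$, where $z_J\ge\Lambda^3\exp(N^\theta)$ and $J=O(N^\theta/\eta)$. *Patch $j$* is the interval on which $t_j=(z/z_j-1)/\eta$ satisfies $|t_j|\le10$.

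For each edge, choose the integer $n_e$ with $\varrho_e:=\ell_e(1+\eta)^{-n_e}\in[1,1+\eta)$. Then

$$t_{j+1}(z)=\frac{t_j(z)-1}{1+\eta},\qquad t_{j+n_e}(\ell_ez)=\varrho_et_j(z)+\frac{\varrho_e-1}\eta.\tag{11}$$

These substitutions have bounded coefficients and do not depend on $j$.

For a polynomial $w$ of degree $O(K)$ in $t_j$, let $\|w\|$ be the largest absolute value of a coefficient. The substitutions (11) and the operator $z\,d/dz$ increase this norm by at most a factor $B$. By Lagrange interpolation at nearly equidistant nodes, $\|w\|$ is within a factor $B$ of the maximum of $|w|$ over the lattice points of any fixed $t_j$-interval.

The unknowns are:

- a number $y(q,x)$ for every state with $z\le\Lambda z_*$;
- a polynomial $w_{q,j}$ in $t_j$ of degree below $K$, for every node and patch.

Let $\tilde r_{e,j}$ be the degree-$K$ Taylor polynomial of $z\mapsto r_e^\circ(\kappa_qz)$ at $z_j$. By Lemma A.1 and Cauchy's estimate, it is within $\delta^3$ of $r_e$ on patch $j$. Define

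$$\mathcal A_jw(q,\cdot)=\sum_e\tilde r_{e,j}\,\mathbb E\,w_{q_e,j+n_e}(Z')-w_{q,j}.$$

This is a polynomial of degree $O(K)$, because the $i$th moment of $U_e(x)$ is a polynomial in $x$ of degree at most $i$.

Fix a representative node in each balanced class. Let $\mathcal L_jw(s,\cdot)$ be the right-hand side of (2), with the representatives' polynomials $w_{s,j}$ and $w_{s_e,j+n_e}$ in place of $G_s$ and $G_{s_e}$.

We impose the following constraints, omitting any that mention an index above $J$.

1. **Size.** $|y|\le B$ and $\|w_{q,j}\|\le B$.
2. **Agreement.** $\|w_{q,j+1}-w_{q,j}\|\le B\delta^3$. Also $|y(q,x)-w_{q,j}(z)|\le B\delta^3$ whenever $y(q,x)$ exists and $z$ lies in patch $j$.
3. **Boundary values.** $|y-h|\le B\delta^3$ at states that are not live, where $h$ is known. If $(q,d+1)$ is not live, then $\|w_{q,j}\|\le B\delta^3$. If $q\in E$ and $z_j\ge N/\Lambda^2$, then $\|w_{q,j}\|\le B\delta^\theta$.
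4. **One-step equation,** for $q\ne\mathsf{end}$. For $z\le z_*$, $|\mathcal Ay|\le B\delta^3$, with $y$ read as zero outside its range. For $z_*/2\le z_j\le3N$, $\|\mathcal A_jw\|\le B\delta^3$.
5. **Limit equation,** for $z_j\ge N/\Lambda^2$. For $s\ne\mathsf{end}$, $\|\mathcal L_jw\|\le B\delta^{1/2}$. For $q,q'$ in the same balanced class, $\|w_{q,j}-w_{q',j}\|\le B\delta$.

There are $M\le BN^\theta$ scalar constraints, each bounding an affine function of the unknowns by a tolerance. The factors $B$ in the tolerances are fixed large enough for Lemma D.1 below.

### D.2 Proof of Theorem 3.1

Divide each affine function by its tolerance, and let $\Theta$ be the sum of the squares. By Lemma D.1, $\min\Theta\le M$. Any assignment with $\Theta=O(M)$ satisfies all constraints with tolerances multiplied by $O(\sqrt M)\le BN^{\theta/2}$. By Lemma D.2, its value of $y$ at the initial state is within

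$$BN^{-\theta/6}=C^KK^{-\theta K/6}\le2^{-K}$$

of the desired probability. It remains to compute that value for some such assignment. Counting some constraints twice does not affect this argument.

By (2) and (11), the constraints among patches with $z_j>3N$ are homogeneous and invariant under shifts of $j$. Each involves indices within distance $O(1/\eta)$. Group these unknowns into equal consecutive blocks $u_0,\dots,u_{2^n}$, so that each constraint involves at most two adjacent blocks. We choose $J$ to fit this grouping, with $n=O(K\log K)$. We may then take

$$\Theta=\Theta_{\mathrm{low}}+\sum_{i<2^n}\Theta_0(u_i,u_{i+1}).$$

Here $\Theta_0$ collects all shift-invariant constraints within two adjacent blocks. The function $\Theta_{\mathrm{low}}$ involves only $u_0$ and the remaining unknowns. Both have polynomially many variables.

Their coefficients can be computed to polynomially many bits in polynomial time. The masses and moments of $U_e(x)$ come from Taylor expansions of its GF at 0 and 1, as in [1]. The values $r_e(x)$ are needed only for $x=O(K^{22})$, and their denominators in Lemma A.1 have absolute value at least $\exp(-O(x+1))$.

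Define quadratic forms by

$$\Theta_{i+1}(u,u'')=\min_{u'}\big(\Theta_i(u,u')+\Theta_i(u',u'')\big).$$

Each step is one Schur complement. The form $\Theta_n(u_0,u_{2^n})$ is the minimum of the long sum over its interior blocks.

By the size constraints, the eigenvalues of $\Theta_0$ are at least $1/B$, and they are at most $2^{\operatorname{poly}(K)}$. Every $\Theta_i$ inherits these bounds, the upper one by taking $u'=0$. Rounding to polynomially many bits after each step therefore changes the form by a factor within $1\pm1/(10n)$. Sums and partial minima preserve such factors, so the total distortion is bounded. Likewise, $\Theta_{\mathrm{low}}$ can be rounded with error at most $(1+\Theta)/10$.

Finally, minimize the rounded $\Theta_{\mathrm{low}}+\Theta_n$ by linear algebra. The minimizer extends to an assignment with $\Theta=O(M)$, as required. All dimensions and bit lengths are polynomials in $K$ whose degree does not depend on the program.

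For the posterior, also apply the algorithm to $P;X:=0$ and divide. The evidence is a positive constant, so this needs only $O(1)$ extra bits. ∎

### D.3 Feasibility and accuracy

Both lemmas use the following consequence of (1) and (11). If $|t_j(z)|\le2$, then $Z'$ lies in patch $j+n_e$ except with probability $\exp(-c\eta^2z)\le\exp(-cK^2)$. Integrating the tail bound shows that the exceptional event contributes at most $\delta^3\|w\|$ to $\mathbb E\,w(Z')$ when $\deg w<K$.

**Lemma D.1.** *The constraints have a solution.*

*Proof.* Take $y=h$. Let $x_0$ be the first integer value of $x$ in patch $j$, and let $w_{q,j}$ be the Newton polynomial $\sum_{i<K}\binom{x-x_0}i\Delta^ih_q(x_0)$. By Theorem 3.2, its error at lattice points of the patch is at most

$$\binom{x-x_0}K\max_{x'\ge x_0}|\Delta^Kh_q(x')|\le(C\eta K^7)^K=B\delta^3.$$

Constraints 1–4 now follow from the norm comparison, Lemma B.2(a), the tail bounds, and $\mathcal Ah=0$.

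For constraint 5, we first interpolate $h$ smoothly. Fix a smooth $\beta\ge0$, supported in $(-1,1)$, whose integer translates sum to 1. Let $I_n$ be the polynomial of degree at most 5 that interpolates $h_q$ at $n,\dots,n+5$, and put

$$H_q(z)=\sum_{n\ge0}\beta(x-n)I_n(x),\qquad x=\kappa_qz.$$

Near $n$, the difference $I_{n+1}-I_n$ and its derivatives are $O(|\Delta^6h_q(n)|)$, and $I_n^{(i)}=O(\sum_{i\le l\le5}|\Delta^lh_q(n)|)$. So $H=h$ at lattice points, and Theorem 3.2 gives $|H_q^{(i)}|\le B(1+z)^{-i}$ for $i\le6$.

Let $q\ne\mathsf{end}$ and let $z$ be large. By (3),

$$L_0H+z^{-1}L_1H=O(B\varepsilon/z)$$

at lattice points. The left side has second derivative $O(B/z^2)$, so the estimate holds for all large real $z$. In particular $L_0H=O(B\varepsilon)$. On a balanced class, irreducibility then gives $H_q-H_{q'}=O(B\varepsilon)$. Averaging the display with $\pi$ removes $L_0H$ and gives $\sum_q\pi_qL_1H=O(B\varepsilon)$.

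We use the Landau–Kolmogorov inequality in this form: on an interval of fixed length, $|f|\le\alpha$ and $|f^{(4)}|\le B$ imply $|f'|,|f''|\le C(\alpha+\sqrt{\alpha B})$. After rescaling $[z,2z]$, it shows that $z^i(H_q-H_{q'})^{(i)}=O(B\sqrt\varepsilon)$ for $i\le2$. Hence $\mathcal L$, applied to the representatives' functions $H$, is $O(B\sqrt\varepsilon)$.

For $z_j\ge N/\Lambda^4$, both $\varepsilon$ and the lattice spacing in $t_j$ are at most $B\delta$. The function $H_q-w_{q,j}$ is at most $B\delta^3$ at lattice points, and its first four $t_j$-derivatives are at most $B$. It is therefore at most $B\delta^2$ for $|t_j|\le9$, and its first two derivatives are at most $B\delta$ there. The estimates for $H$ thus transfer to the polynomials, which gives constraint 5. ∎

**Lemma D.2.** *Suppose all constraints hold with tolerances multiplied by $\sigma=BN^{\theta/2}$. Then $|y-h|\le BN^{-\theta/6}$ at the initial state.*

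*Proof.* Glue the polynomials together by setting

$$\tilde g_q(z)=\sum_{j=0}^J\beta\Big(\frac{\log(z/z_j)}{\log(1+\eta)}\Big)w_{q,j}(z).$$

Let $g$ equal $y$ for $z\le z_*$ and $\tilde g$ otherwise. Let $G$ be the family on $\bar Q$ formed by the representatives' functions $\tilde g$. It is $\sigma B$-regular.

By constraint 2, on every patch away from the two ends of the grid, $g$ is within $\sigma B\delta^3$ of $w_{q,j}$ at lattice points. The same holds throughout the patch for $\tilde g$ and its first two $t_j$-derivatives. At live states, constraints 4 and 5 and Lemma B.1 therefore give

$$
\begin{aligned}
|\mathcal Ag|&\le\sigma B\delta^3\le\sigma B\delta^2\tau&&(z\le2N),\\
|\mathcal A\hat G|&\le\sigma B\delta^{1/2}\tau&&(N\le z\le\exp(N^\theta)).
\end{aligned}
$$

They also give $|\hat G-g|\le\sigma B\delta$ at all states with $z\ge N/\Lambda$.

Let $\omega(z)$ be 0 below $N$, 1 above $2N$, and linear in between. Put $F=(1-\omega)g+\omega\hat G$, so that $|F|\le\sigma B$. Writing $(q',Z')$ for the next state,

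$$\mathcal AF=(1-\omega)\mathcal Ag+\omega\,\mathcal A\hat G+\mathbb E\big[(\omega(Z')-\omega(z))\,(\hat G-g)(q',Z')\big].$$

If $z\notin[N/\Lambda,2\Lambda N]$, the last term is at most $\sigma B\exp(-c\max(z,N))$. Inside this interval it is at most $\sigma B\delta\,\mathbb E|\omega(Z')-\omega(z)|$, up to the same error. At fast nodes this is at most $\sigma B\delta\tau$.

On a balanced class, leading edges move $z$ by $O(\sqrt z)$ in expectation, and the other edges have probability $O(1/z)$. So $\mathbb E|\omega(Z')-\omega(z)|=O(\delta^{1/2})$, while $\tau\ge c\delta$. In all cases,

$$|\mathcal AF|\le\sigma B\delta^{1/2}\tau\qquad\text{before time }T_N.$$

Apply optional stopping to the bounded function $F-h$. If the chain stops by escape or at a state that is not live, then $|F-h|\le\sigma B\delta^\theta$ there, by constraint 3 and Lemma B.2(a). By Lemma B.2(b), the error at the initial state is at most

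$$\sigma B\big(N^{-1/2}N^{4\theta/3}+N^{-\theta}+N^{-2\theta/3}\big)\le BN^{-\theta/6},$$

because $\theta\le1/10$. ∎

## E Details on Two Variables

A *Fractran program* is a finite list of positive fractions $a_i/c_i$ in lowest terms. It repeatedly multiplies a positive integer $u$ by the first fraction with $c_i\mid u$, and halts if there is none. Some Fractran program has an undecidable halting set [22]. Deciding whether a given one halts on all positive integers is $\Pi^0_2$-complete [23, Theorem 2.2].

*Proof of Theorem 4.1.* Choose a prime $p\ge2\max c_i$ that divides no $a_ic_i$, and replace each $a_i$ by $pa_i$. This does not change the halting set. Every step now at least doubles $u$, and the program halts on $u$ if and only if it halts on $p^ju$.

Put $\alpha=2^{-4Y}$ and $\alpha'=2^{-3X}$. The procedure `less` returns true with probability $\alpha/(\alpha+\alpha'-\alpha\alpha')$, and the denominator is at least $\max(\alpha,\alpha')$. If $Y\ge X$, it returns true with probability at most $\alpha/\alpha'\le2^{-X}$. If $Y\le X/2$, it returns false with probability at most $\alpha'/\alpha\le2^{-X}$.

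Store $u$ as $X=2^u$, and let $L=\operatorname{lcm}(c_i)$. With a finite-range variable $r$, repeat the following *phase*:

```
Y := 1;  r := 0;
while less(Y, X) { Y := 2·Y;  r := (r + 1) mod L }
if no c_i divides r, stop;  otherwise take the first such i;
Y := 1;
while less(Y, X) { Y := 2^(a_i)·Y;  X := 2^(a_i − c_i)·X }
```

Suppose no comparison errs. The first loop computes $u\bmod L$. After $t$ iterations of the second loop, the exponents of $Y$ and $X$ are $a_it$ and $u+(a_i-c_i)t$. It therefore stops at $t=u/c_i$, with $X=2^{a_iu/c_i}$. So the phase simulates one Fractran step with at most $2u+2$ comparisons.

From the start of any phase with exponent $u$, the probability of any later error is thus at most

$$\epsilon_u=\sum_{n\ge u}(2n+2)\,2^{-2^n}.$$

This tends to zero and is below $1/4$ for $u\ge4$. Even with errors, $X$ remains a power of two and never decreases. Every phase ends almost surely, because $Y/X$ at least doubles in each iteration.

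(a) Take a rational $0<\epsilon'\le\epsilon/2$. With probability $\epsilon'$, output 0. Otherwise simulate from $p^ju$, with $j$ so large that $\epsilon_{p^ju}\le\epsilon'^2$, and output 1 if the simulation stops. If it stops with probability $t$, the posterior probability of 1 is

$$\frac{(1-\epsilon')t}{\epsilon'+(1-\epsilon')t}.\tag{12}$$

This is at least $1-2\epsilon'$ if the Fractran program halts on $u$, and at most $\epsilon'$ otherwise.

(b) Use a Fractran program with an undecidable halting set. By a coin-flipping loop, start from $X=2^{p^2n}$ with probability $2^{-n}$, for $n\ge1$. The simulation stops with probability $t=\sum_n2^{-n}t_n$, where $t_n>3/4$ if the Fractran program halts on $n$ and $t_n<1/4$ otherwise.

Enumerating runs approximates every $t_n$ from below. If $t$ were computable, subtracting these lower bounds would also approximate every $t_n$ from above, and would decide the halting set. So $t$ is uncomputable, and hence so is the posterior (12).

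(c) Use the random start from (b) with an arbitrary Fractran program. If it fails to halt on some $n$, the simulation runs forever with positive probability.

Suppose it halts on all inputs. From the start of each phase, the probability of no further error is at least $3/4$. Almost surely, therefore, only finitely many phases contain an error. After the last of them, the simulation is exact from some positive integer, and so it stops.

This proves $\Pi^0_2$-hardness. For membership, a program terminates almost surely if and only if, for every $n$, some finite set of terminating runs has probability greater than $1-1/n$. ∎
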